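# Tell Me Who I Am in Every Genre: Interactive Recommendation under Monotone Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the interactive model of recommendation systems, $n$ *players* learn their grades for $m$ *objects* by probing a few objects each and sharing the results. A member of an unknown community of $\alpha n$ players of diameter $D$ hopes to err by little more than $D$; the ratio is called the *stretch*. Under the Hamming distance, with $m=n$, constant stretch costs only $\mathrm{polylog}(n)/\alpha$ probes per player. We ask what happens under other measures of error, such as the number of mistakes in the worst of many overlapping genres. We show that for every monotone norm, and for arbitrary real grades, $O(\log n/\alpha)$ probes give stretch $O(1/\alpha)$. For $\alpha=n^{-o(1)}$ this stretch is optimal even with $n^{1/2-\varepsilon}$ probes, although a community whose members know each other achieves stretch 3. With larger budgets the optimal stretch falls in steps: between $n^{1-1/\ell}$ and $n^{1-1/(\ell+1)}$ probes it is $\alpha^{-1/\ell}$, up to a logarithmic factor. Constant stretch is restored when there are somewhat fewer genres than probes in total.

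## 1 Introduction

A recommendation system that errs on a hundred titles out of a million looks excellent, unless these are all the jazz records in the catalog. Users browse one genre, period or price range at a time. If many users agree with me closely in each such category, I would like my recommendations to be accurate in each of them.

The worst-case theory of recommendation systems counts only the total number of errors. Alon, Awerbuch, Azar and Patt-Shamir [1] considered a community of $\alpha n$ users of Hamming diameter $D$, hidden among arbitrary other users. They showed that its members can learn their preferences with $O(D/\alpha)$ errors after very few trials each. Gilbert et al. [10] then removed the factor $1/\alpha$. Under the Hamming distance, therefore, it costs almost nothing not to know who one's peers are. In this paper we ask whether this is a fact about collaboration, or only about the Hamming distance. We consider two classes of error measures.

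**Category norms.** We are given a family of possibly overlapping *categories* that cover the objects. The size of an error vector $x$ is $\max_M\sum_{j\in M}|x_j|$, where $M$ ranges over the categories. A single category gives the Hamming distance, and singleton categories give $\ell_\infty$.

**Monotone norms.** A norm is *monotone* if $|x_j|\le |y_j|$ for all $j$ implies $\|x\|\le\|y\|$. Examples are the category norms, the weighted $\ell_p$ norms, and the sum of the $k$ largest errors.

Under any monotone norm, a community whose members know each other can divide the objects, take medians, and err by at most $3D$ (Section 3.3). Any further loss is the price of having to find the community. We determine this price. It turns out that for general norms the factor $1/\alpha$ of [1] is the right answer, over a wide range of budgets.

### 1.1 Problem Statement and Results

**Statement of the problem.** We use the synchronous model of [1]. In each round, every player may *probe* one object, learn his own grade for it, and post the grade on a public billboard. Reading and computing are free.

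**Definition 1.1 (Problem *Find_Preferences* under a norm)**

- ***Input:*** *A set $P$ of $n$ players, a hidden vector $v(p)\in\mathbb R^m$ for each $p\in P$, a public monotone norm $\|\cdot\|$, and a parameter $0<\alpha\le1$.*
- ***Output:*** *A vector $w(p)\in\mathbb R^m$ for each player $p$.*
- ***Goal:*** *Make $\|w(p)-v(p)\|$ small for all $p$.*

**Evaluating the algorithms.** An algorithm has *stretch* $\sigma\ge1$ if on every input, with high probability, every set $P^*$ of at least $\alpha n$ players satisfies
$$\max_{p\in P^*}\|w(p)-v(p)\|\;\le\;\sigma\cdot\max_{p,q\in P^*}\|v(p)-v(q)\|.$$
The algorithm is given no bound on the diameters or on the grades.

**Theorem 1.1 (Main result)** *Let $m=n$ and $\alpha=n^{-o(1)}$. Fix an integer $\ell\ge1$ and $\varepsilon>0$.*

*(a) For every monotone norm, stretch $O(\alpha^{-1/\ell})$ can be attained in $n^{1-1/\ell}(\log n/\alpha)^{O(1)}$ rounds. For $\ell=1$, $O(\log n/\alpha)$ rounds suffice.*

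*(b) For some category norm, even with binary grades, every algorithm that runs for $n^{1-1/(\ell+1)-\varepsilon}$ rounds has stretch $\Omega(1/\alpha)$ if $\ell=1$, and $\Omega(\alpha^{-1/\ell}/\log n)$ if $\ell\ge2$.*

Thus the optimal stretch for the worst norm is a staircase:

| Rounds | $\log n/\alpha$ to $n^{1/2}$ | $n^{1/2}$ to $n^{2/3}$ | $n^{2/3}$ to $n^{3/4}$ | $\cdots$ |
|---|---|---|---|---|
| Stretch | $\alpha^{-1}$ | $\alpha^{-1/2}$ | $\alpha^{-1/3}$ | $\cdots$ |

The first level is determined up to a constant factor. The others are determined up to a factor of $O(\log n)$, so their lower bounds are informative only when $1/\alpha$ is at least polylogarithmic. Theorems 4.3, 5.4 and 7.2 give the bounds for general $m$, $n$ and $\alpha$.

We also find how many categories it takes to cause the loss. Let $m=n$, and let $\tau\ge(\log n/\alpha)^{O(1)}$ be the number of rounds. The lower bound uses only $O(n\tau\log n)$ categories. With $n\tau/(\log n/\alpha)^{O(1)}$ categories, constant stretch is possible (Theorem 6.1). The latter theorem also gives constant stretch for real grades under $\ell_2$ and $\ell_\infty$.

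**Our techniques and paper organization.** The steps occur when the budget reaches about $m/n^{1/\ell}$, which is enough for every $\ell$-tuple of objects to be probed by a common player. The billboard then reveals the $\ell$th moment of the error under every weighting of the objects at once. Markov's inequality turns a bound on this moment into stretch $\alpha^{-1/\ell}$.

Section 2 discusses earlier work, and Section 3 shows how to turn a norm into random threshold questions. In Section 4, Algorithm Split uses such questions to grow shallow random trees on the players, which settles the case $\ell=1$. Algorithm Purge, in Section 5, handles general $\ell$. Algorithm Audit, in Section 6, handles few categories. In Section 7 we hide a community in a single category on which the grades are $\ell$-wise independent.

## 2 Related work

**Interactive model.** The model goes back to Drineas et al. [8]. For $D=0$, where the choice of norm is immaterial, Awerbuch et al. [3] use $O(\lceil m/n\rceil\log n/\alpha)$ probes. For binary grades and known Hamming diameter $D$, the algorithm of [1] has stretch $O(1/\alpha)$ with $O(\lceil m/n\rceil\log^{7/2}n/\alpha^2)$ probes. Split obtains the same stretch under every monotone norm, without knowing $D$, at the cost of the case $D=0$ (for $m$ polynomial in $n$).

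Gilbert et al. [10] obtain constant stretch and tolerate some dishonest players. Nisgav and Patt-Shamir [18] improve the probe complexity, and Azar, Nisgav and Patt-Shamir [4] reduce non-binary grades to binary ones. To our knowledge, all these works add up errors over the whole set of objects, and no general upper or lower bound was known for other norms. We do not improve on their stretch for the Hamming distance itself. Our lower bound shows that their constant stretch cannot be extended to category norms.

**Other models.** The exponent $1/\ell$ is familiar from list-decodable mean estimation, where bounded moments give Euclidean error about $\alpha^{-1/\ell}$ [6, 7, 15]. Purge borrows from that area the idea of filtering along a direction of large moment, and moment matching is used for lower bounds in [7]. There the vectors are fully visible, and the order of the moment is limited by distributional assumptions or running time. Here it is limited by the number of probes. Learning from a few coordinates of each example was studied by Ben-David and Dichterman [5].

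Random coordinate cuts come from locality-sensitive hashing [13]; see [2, 12] for data-dependent partitions of other normed spaces. The order of comparisons in our Algorithm Duel is due to Mahalanabis and Štefankovič [16]. Reusing a sample by a union bound over short histories is a standard device [9]. The lower bound uses two classical polynomial constructions, of $\ell$-wise independent variables [14] and of sets with small intersections [17].

## 3 The High-Level Algorithm and Basic Building Blocks

**Simplifying assumptions and notation.** We assume that $m,n\ge2$ and, by rounding $\alpha$ up, that $\alpha n$ is an integer. Let $\lambda=\lceil c\ln(mn)\rceil$, where $c$ is a large absolute constant. "W.h.p." means with probability $1-(mn)^{-\Omega(c)}$, which permits union bounds over polynomially many events.

Absolute values, minima and inequalities of vectors are coordinatewise. A median is a lower median, and an order statistic of a list that is too short is 0. Joint random choices are posted on the billboard. If a sampling probability specified below exceeds 1, all players probe all objects instead; this is within the claimed cost.

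In the upper bounds we fix a player $p$. Let $S$ be the set of the $\alpha n$ players nearest to $p$, and let $D=\max_{q\in S}\|v(q)-v(p)\|$. Every set of $\alpha n$ players containing $p$ has diameter at least $D$, so it suffices to bound the error of $p$ by $\sigma D$. Define
$$d=\frac1{|S|}\sum_{q\in S}|v(q)-v(p)|,\qquad S_j=\{q\in S: |v_j(q)-v_j(p)|\le 2d_j\}.$$
Then $\|d\|\le D$ by convexity, and $|S_j|\ge\alpha n/2$ by Markov's inequality.

We use two forms of the Chernoff bound. Let $X$ have mean $\mu$ and be either a sum of independent $[0,1]$ variables or hypergeometric (see [11]). Then
$$\Pr[X\ge z]\le2^{-z}\quad\text{for } z\ge6\mu, \tag{1}$$
$$\Pr[|X-\mu|>\varepsilon\mu+z]\le2e^{-\varepsilon(\varepsilon\mu+z)/3}\quad\text{for }0<\varepsilon\le1,\ z\ge0. \tag{2}$$

**The main algorithm.** Our three algorithms share the outline of Figure 1.

> (1) Probe random entries, to learn where a set of players disagrees.
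>
> (2) Use the norm to choose objects on which the disagreement matters. Let the set probe them, and refine it according to the answers. Repeat, collecting candidate vectors along the way.
>
> (3) Each player chooses a candidate by Algorithm Duel.

*Figure 1: The common outline.*

### 3.1 Tests and questions

**Definition 3.1** *A* test *is a pair $(a,b)$ of nonnegative vectors such that $\langle a,|x|\rangle\le\|x\|$ for all $x$, and $L=\langle a,b\rangle>0$. We call $L$ its* value. *A* question *from the test is a random pair $(j,\theta)$, where object $j$ is chosen with probability $a_jb_j/L$ and $\theta$ is uniform in $(0,b_j)$.*

**Lemma 3.1** *(i) For every nonzero $b\ge0$ there is a test $(a,b)$ of value $\|b\|$, called a* tight test for $b$.

*(ii) For any test of value $L$, and any intervals $I_1,\dots,I_m$ of lengths at most $|x_1|,\dots,|x_m|$, we have $\Pr[\theta\in I_j]\le\|x\|/L$.*

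*(iii) The function*
$$\varphi(x,y)=\Pr\big[|x_j-y_j|\ge\theta\big]=\langle a,\min(b,|x-y|)\rangle/L$$
*satisfies the triangle inequality, and $\varphi(x,y)\le\|x-y\|/L$.*

**Proof:** Take a supporting functional $f$ at $b$, so that $\langle f,b\rangle=\|b\|$ and $\langle f,x\rangle\le\|x\|$ for all $x$. A monotone norm is invariant under sign changes, so $a=|f|$ satisfies $\langle a,|x|\rangle\le\|x\|$. Also $\langle a,b\rangle\ge\langle f,b\rangle$. This gives (i). Part (ii) holds because the density of $(j,\theta)$ is at most $a_j/L$. Part (iii) follows from the displayed formula. ▮

### 3.2 The *Choose_Closest* problem: Algorithm Duel

A player $p$ is given a set $V$ of $k$ vectors and wants one that is nearly closest to $v(p)$. Figure 2 adapts the procedure of [16] to probes.

> While $|V|>1$:
>
> (1) Let $x,y\in V$ maximize $\|x-y\|$. Draw $2\lambda+1$ questions from a tight test for $|x-y|$.
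>
> (2) For each question $(j,\theta)$, probe $j$. Take the point between $x_j$ and $y_j$ at distance $\theta$ from $x_j$. Vote for the vector whose $j$th entry is on the same side of this point as $v_j(p)$.
>
> (3) Delete from $V$ the one of $x,y$ with fewer votes.

*Figure 2: Algorithm Duel, executed by player $p$.*

**Theorem 3.2** *Duel uses $O(k\lambda)$ probes. W.h.p., the surviving vector is within $4\min_{x\in V}\|x-v(p)\|$ of $v(p)$.*

**Proof:** Let $x^*$ be a closest vector, at distance $\Delta$. When $x^*$ meets $y$, each vote goes against $x^*$ with probability at most $\Delta/\|x^*-y\|$, by Lemma 3.1(ii). So w.h.p. $x^*$ can lose only if $\|x^*-y\|\le3\Delta$. In that case the current set $V$ has diameter at most $3\Delta$, and all its members are within $4\Delta$ of $v(p)$. ▮

### 3.3 Known community solution: medians

Call $w$ a *center* of a set $T$ of players if, for every $j$, at least a third of $T$ have $v_j(q)\ge w_j$ and at least a third have $v_j(q)\le w_j$.

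**Lemma 3.3** *(i) If each member of a fixed set $T$ probes each object independently with the same probability $\rho\ge\lambda/|T|$, then w.h.p. the medians of the results form a center of $T$.*

*(ii) Let $w$ be a center of $T$, let $y$ be any vector, and let $g\ge0$ be nondecreasing. Then for every $j$,*
$$g(|w_j-y_j|)\le\frac3{|T|}\sum_{q\in T}g(|v_j(q)-y_j|).$$

**Proof:** By (2), w.h.p. the $\lfloor|T|/3\rfloor$ players with the highest grades for $j$ supply less than half of its sample, and the same holds for the lowest. This gives (i). For (ii), at least a third of $T$ have $|v_j(q)-y_j|\ge|w_j-y_j|$. ▮

In particular, a center $w$ of $S$ satisfies $|w-v(p)|\le3d$, so $\|w-v(p)\|\le3D$. The same argument gives any known community of $\alpha n$ players stretch 3 in $O(\lceil m/(\alpha n)\rceil\lambda)$ rounds.

## 4 Algorithm Split

Split encloses the bulk of a set of players in a box, and cuts the box by a question from a tight test for its side lengths. The sample ensures that the cuts are not too lopsided, so the resulting tree has depth $O(1/\alpha)$. As long as the box is much larger than $D/\alpha$, a community is therefore likely to stay together. Once the box is that small, its corner is a good estimate.

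> (1) Each player probes each object independently with probability $\rho=16\lambda/(\alpha n)$. Let $R_j$ be the set of players who probed $j$ in this step.
>
> (2) Grow $20\lambda$ independent trees with root $P$. A node $T\subseteq P$ is processed as follows.
>
> (2a) For each $j$, let $lo_j(T)$ and $hi_j(T)$ be the $\lambda$th smallest and $\lambda$th largest grades for $j$ in $T\cap R_j$. If $|T\cap R_j|<2\lambda$, set both to 0. Let $b(T)=hi(T)-lo(T)$. The *width* of $T$ is $\|b(T)\|$.
>
> (2b) If the width is 0, then $T$ is a leaf. Otherwise draw $(j,\theta)$ from a tight test for $b(T)$. All members of $T$ probe $j$, and form two children according to whether $v_j(q)\ge lo_j(T)+\theta$.
>
> (3) For a player $p$ and $B\ge0$, let $T_i(B)$ be the first node of width at most $B$ on the path of $p$ in tree $i$. Let $x^B$ be the coordinatewise median of the $20\lambda$ vectors $lo(T_i(B))$.
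>
> (4) Player $p$ sorts the widths of all nodes on his paths, with repetitions, as $0=z_1\le z_2\le\cdots$. He applies Duel to the vectors $x^B$ for $B=z_1,z_{\lambda+1},z_{2\lambda+1},\dots$

*Figure 3: Algorithm Split.*

### 4.1 Analysis of Split

The same sample serves all nodes, and the nodes depend on it. We therefore cannot assume that it represents any particular node faithfully. The next two lemmas avoid this assumption. Let $h=\lceil96/\alpha\rceil$.

**Lemma 4.1** *W.h.p. over Step 1, every path in every tree that Step 2 can produce has fewer than $h$ splits.*

**Proof:** Each child of a split on object $j$ contains at least $\lambda$ members of $R_j$. Describe a path with $h$ splits by giving, for the $k$th split, the object $j_k$, the position of the threshold among the $n$ grades for $j_k$, and the side taken. There are at most $(2mn)^h$ descriptions.

A description determines, without reference to the sample, the sets $X_1,\dots,X_h$ of players who leave the path at the successive splits. These sets are disjoint. Hence $\sum_k|X_k\cap R_{j_k}|$ is a sum of independent indicators with mean at most $\rho n\le h\lambda/6$. The path can occur only if this sum is at least $h\lambda$, which by (1) has probability at most $2^{-h\lambda}$. A union bound completes the proof. ▮

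**Lemma 4.2** *W.h.p., one of the candidates of $p$ in Step 4 is within $(80h+2)D$ of $v(p)$.*

**Proof:** The set $G_j=S_j\cap R_j$ has expected size at least $8\lambda$. So w.h.p. $|G_j|\ge4\lambda$ for all $j$. Fix a sample with this property and with the property of Lemma 4.1. Given the sample, the trees are independent.

Let $B^*=20hD$ and $T_i=T_i(B^*)$. By Lemma 3.1(ii), a split of a node of width greater than $B^*$ separates a given $q\in S$ from $p$ with probability at most $1/(20h)$. Thus $\Pr[q\notin T_i]\le1/20$.

Call tree $i$ *good for $j$* if $T_i$ contains at least half of $G_j$. By Markov's inequality this fails with probability at most $1/10$. By (2), w.h.p., for every $j$ all but $4\lambda$ trees are good for $j$.

If tree $i$ is good for $j$, then at least $2\lambda$ members of $T_i\cap R_j$ have grades within $2d_j$ of $v_j(p)$. Hence $lo_j(T_i)\le v_j(p)+2d_j$ and $hi_j(T_i)\ge v_j(p)-2d_j$, and so
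$$|lo_j(T_i)-v_j(p)|\le2d_j+b_j(T_i). \tag{3}$$

Let $B$ be the largest threshold in Step 4 that does not exceed $B^*$. Fewer than $\lambda$ nodes on the paths of $p$ have width in $(B,B^*]$. Thus $T_i(B)=T_i$ for all but $\lambda$ trees.

Fix $j$. Since $x^B_j$ is a median, at least $10\lambda$ trees satisfy
$$|lo_j(T_i(B))-v_j(p)|\ge|x^B_j-v_j(p)|.$$
At least $5\lambda$ of these are good for $j$ and have $T_i(B)=T_i$. Averaging (3) over them, and using $b(T_i)\ge0$ for the other trees, we obtain the vector inequality
$$|x^B-v(p)|\le2d+\frac1{5\lambda}\sum_{i=1}^{20\lambda}b(T_i).$$
By monotonicity, $\|x^B-v(p)\|\le2D+4B^*$. ▮

**Theorem 4.3** *For every monotone norm, Split has stretch $O(1/\alpha)$, and w.h.p. it takes $O\big(\lceil\frac mn\rceil\frac{\log(mn)}\alpha\big)$ rounds.*

**Proof:** The stretch follows from Lemma 4.2 and Theorem 3.2. Step 1 takes $O(\rho m+\lambda)$ rounds w.h.p. Each level of a tree takes one round, so Step 2 takes at most $20\lambda h$ rounds. Step 4 applies Duel to at most $20h$ candidates. ▮

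The computation is polynomial, given a procedure that finds tight tests. For a category norm, this procedure just finds a category on which $b$ has the largest sum.

**Remark:** If $\alpha$ is unknown, run Split with $\alpha=1,\frac12,\frac14,\dots,\alpha_0$ and apply Duel to the results. The cost is within a constant factor of that of the last run, and the guarantee holds for all $\alpha\ge\alpha_0$ simultaneously.

## 5 Algorithm Purge

Purge picks a random *leader* $r$ and maintains a set $T$ of players who may resemble him, with a center $w$. Suppose that $w$ is far from the leader's community. Then, under some test of large value, the community alone contributes noticeably to the $\ell$th moment of the distance from $w$. A sample of $\ell$-tuples lets us find a test with such a moment. We draw $\ell$ questions from it and expel the players who differ from the leader on all of them.

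Fix $\ell\ge1$, and for this section set
$$h=\Big\lceil\frac{14\cdot8^\ell}{\alpha}\Big\rceil,\qquad\gamma=\frac{\alpha}{20\cdot2^\ell},\qquad\rho=\Big(\frac{\lambda\ell h}{\gamma n}\Big)^{1/\ell}.$$

**Notation 5.1** *A* $j$-condition *is a set $\{q: v_j(q)\notin I\}$, where $I$ is an interval, possibly empty or unbounded. There are at most $n^2$ such sets for each $j$. A* pattern *$X$ on a tuple $J=(j_1,\dots,j_\ell)$ is an intersection of one $j_k$-condition for each $k$. Given questions $(j_k,\theta_k)$ for $k\le\ell$ and a vector $y$, define the pattern*
$$\mathrm{Far}(y)=\{q:|v_{j_k}(q)-y_{j_k}|\ge\theta_k\text{ for all }k\}.$$
*Let $|J|$ be the number of distinct objects in $J$. Let $\mathrm{est}(T,X)$ be $\rho^{-|J|}$ times the number of members of $T\cap X$ who probed all of $J$ in Step 1 of Figure 4.*

Given $T$ and $w$, a test is *revealing* if $\mathbb E[\mathrm{est}(T,\mathrm{Far}(w))]\ge8\gamma n$, where the expectation is over $\ell$ independent questions from the test. The billboard determines which tests are revealing, so finding one costs no probes. We do not claim that it takes polynomial time. The values of revealing tests are bounded, since the expectation is at most $\sum_q(\|v(q)-w\|/(\rho L))^\ell$.

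> (1) Each player probes each object independently with probability $\rho$.
>
> (2) Perform $\lceil\lambda/\alpha\rceil$ independent runs. In each run choose a uniformly random leader $r$, set $T\leftarrow P$, and repeat $h$ times:
>
> (2a) For each $j$, let $w_j$ be the median of the grades for $j$ revealed by members of $T$ in Step 1. Record $w$ as a candidate.
>
> (2b) If no test is revealing, end the run. Otherwise choose a revealing test whose value is at least half the supremum of such values.
>
> (2c) Draw $\ell$ questions from this test. All players probe their objects. Set $T\leftarrow T\setminus\mathrm{Far}(v(r))$.
>
> (3) Each player applies Duel to all candidates.

*Figure 4: Algorithm Purge with parameter $\ell$.*

### 5.1 Analysis of Purge

Call a set *simple* if it is the complement of a union of at most $h$ patterns. Every set $T$ that arises in the algorithm is simple.

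**Lemma 5.1** *W.h.p. over Step 1, every simple set $T$ and every pattern $X$ on every tuple satisfy*
$$\big|\mathrm{est}(T,X)-|T\cap X|\big|\le|T\cap X|/10+\gamma n. \tag{4}$$

**Proof:** There are at most $(mn^2)^{\ell(h+1)}$ choices of the set, the tuple and the pattern. For each, apply (2) with $\varepsilon=1/10$ and $z=\rho^{|J|}\gamma n\ge\lambda\ell h$. The failure probability is at most $2e^{-\lambda\ell h/30}$, which suffices for a union bound. ▮

From now on we fix a sample satisfying (4).

**Lemma 5.2** *Consider an iteration that starts with $|T\cap S|\ge\alpha n/2$.*

*(i) If $\|w-v(p)\|>2D$, then there is a revealing test of value $\|w-v(p)\|$.*

*(ii) With any revealing test, Step 2c removes at least $0.3\,\alpha n/8^\ell$ players in expectation.*

**Proof:** For a given test, let
$$\Phi(y)=\mathbb E\,|T\cap\mathrm{Far}(y)|=\sum_{q\in T}\varphi(v(q),y)^\ell.$$
By (4), the test is revealing if $\Phi(w)\ge10\gamma n$, and every revealing test has $\Phi(w)\ge6\gamma n$.

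For (i), take a tight test for $|w-v(p)|$. It has $\varphi(v(p),w)=1$. By Lemma 3.1(iii), every $q\in S$ then has $\varphi(v(q),w)\ge1/2$. Thus $\Phi(w)\ge2^{-\ell}\alpha n/2=10\gamma n$.

For (ii), we first check that $w$ is a center of $T$. Let $X$ be either $\{q:v_j(q)\ge w_j\}$ or $\{q:v_j(q)\le w_j\}$. View $X$ and $P$ as patterns on $(j,\dots,j)$. By the choice of $w_j$ we have $\mathrm{est}(T,X)\ge\mathrm{est}(T,P)/2$, so (4) gives
$$1.1\,|T\cap X|+\gamma n\ge(0.9\,|T|-\gamma n)/2.$$
Since $\gamma n\le|T|/20$, it follows that $|T\cap X|\ge|T|/3$.

Now apply Lemma 3.3(ii) with $g(x)=\min(b_j,x)$ in coordinate $j$, followed by Jensen's inequality:
$$\varphi(w,v(r))\le\frac3{|T|}\sum_{q\in T}\varphi(v(q),v(r))\le3\Big(\frac{\Phi(v(r))}{|T|}\Big)^{1/\ell}.$$
By the triangle and Minkowski inequalities,
$$\Phi(w)^{1/\ell}\le\Phi(v(r))^{1/\ell}+|T|^{1/\ell}\varphi(w,v(r))\le4\,\Phi(v(r))^{1/\ell}.$$
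The expected number of players removed is therefore $\Phi(v(r))\ge6\gamma n/4^\ell=0.3\,\alpha n/8^\ell$. ▮

**Lemma 5.3** *Let $B=4(8h)^{1/\ell}D$. With probability at least $1/2$, a run whose leader is in $S$ records a candidate within $B$ of $v(p)$.*

**Proof:** Call an iteration *open* if it starts with $|T\cap S|\ge\alpha n/2$ and its candidate satisfies $\|w-v(p)\|>B$. Whether an iteration is open is determined before its questions are drawn. Let $k\le h$ be the length of the initial sequence of open iterations.

By Lemma 5.2(i), an open iteration does not end the run, and uses a test of value greater than $B/2$. At most $n$ players are ever removed, so Lemma 5.2(ii) gives $\mathbb E[k]\le8^\ell/(0.3\alpha)$. Hence $\Pr[k=h]\le1/4$.

Every $q\in S$ is within $2D$ of the leader. By Lemma 3.1(iii), an open iteration removes $q$ with probability $\varphi(v(q),v(r))^\ell\le1/(8h)$. So the first $k$ iterations remove at most $|S|/8$ members of $S$ in expectation, and they remove more than half of $S$ with probability at most $1/4$.

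With probability at least $1/2$, then, iteration $k+1$ takes place and starts with $|T\cap S|\ge\alpha n/2$. It is not open, so its candidate is within $B$ of $v(p)$. ▮

**Theorem 5.4** *For every monotone norm and every $\ell\ge1$, Purge has stretch $O(\alpha^{-1/\ell})$, with an absolute implied constant. W.h.p. the number of rounds is*
$$O\Big(m\Big(\frac{\log(mn)}{\alpha^2n}\Big)^{1/\ell}\Big)+2^{O(\ell)}\,\frac{\log^2(mn)}{\alpha^2}.$$

**Proof:** Given the sample, the runs are independent, and each records a candidate within $B=O(\alpha^{-1/\ell}D)$ of $v(p)$ with probability at least $\alpha/2$. So w.h.p. some run does, and Theorem 3.2 gives the stretch. Steps 1, 2 and 3 take $O(\rho m+\lambda)$, $O(\ell h\lambda/\alpha)$ and $O(h\lambda^2/\alpha)$ rounds, respectively. ▮

## 6 Coping with few categories: Algorithm Audit

When there are few categories, the players can examine each of them directly. We allow weights and a fixed exponent $u\ge1$. That is, for nonnegative weights $a_{ij}$,
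$$\|x\|=\max_{1\le i\le N}\|x\|_{(i)},\qquad\|x\|_{(i)}=\Big(\sum_ja_{ij}|x_j|^u\Big)^{1/u}. \tag{5}$$
This includes the Euclidean norm ($N=1$) and $\ell_\infty$ ($N=m$).

Put $\beta=\alpha/192$ and $\eta=\beta^{1/u}$. Given $b\ge0$ and a category $i$ with $L_i=\|b\|_{(i)}>0$, let
$$\delta_i(x,y)=\|\min(b,|x-y|)\|_{(i)}/L_i.$$
This function satisfies the triangle inequality, and $\delta_i(x,y)\le\min(1,\|x-y\|/L_i)$.

The power $\delta_i(x,y)^u$ is the mean of $\min(1,|x_j-y_j|/b_j)^u$ when $j$ is drawn with probability $a_{ij}b_j^u/L_i^u$. By (2), $O_u(\lambda/\alpha)$ draws estimate it w.h.p. to within $(\delta_i/4)^u+(\eta/1000)^u$. Taking the $u$th root gives an estimate of $\delta_i$ with error at most $\delta_i/4+\eta/1000$. We call this *measuring* $\delta_i$.

> Perform $\lceil\lambda/\alpha\rceil$ runs. In each run choose a uniformly random leader $r$, set $T\leftarrow P$, and repeat $\lceil12/\beta\rceil$ times, with fresh samples:
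>
> (1) Each member of $T$ probes each object with probability $16\lambda/(\alpha n)$. Let $w_j$ be the median of the sampled grades for $j$, and let $b_j$ be the $\lambda$th largest of their distances from $w_j$. Record $w$ as a candidate. If $b=0$, end the run.
>
> (2) For each $i$ with $L_i>0$, each $q\in T$ becomes an *auditor* of $i$ with probability $2\lambda/(\beta n)$, and if so measures $\delta_i(v(q),w)$. Let $\hat y_i$ be the $\lambda$th largest result.
>
> (3) Choose $i$ maximizing $L_i\hat y_i$. Measure $\delta_i(v(q),v(r))$ for all $q\in T$, using the same draws for all. Remove from $T$ every player whose result is at least $\hat y_i/40$.
>
> Finally, each player applies Duel to all candidates.

*Figure 5: Algorithm Audit.*

**Theorem 6.1** *For every norm of the form (5), Audit has stretch $O(1)$, and w.h.p. it takes $O_u\big(\lceil\frac{m+N}n\rceil\frac{\log^3(mn)}{\alpha^4}\big)$ rounds.*

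**Proof:** We may assume $N\le mn$, since otherwise all objects can be probed. There are $O(\lambda/\alpha^2)$ iterations, each taking $O_u(\lceil\frac{m+N}n\rceil\lambda^2/\alpha^2)$ rounds w.h.p. This dominates the cost of Duel.

W.h.p. some run has its leader in $S$. Consider an iteration of this run that starts with $S\subseteq T$, and let $e=|w-v(p)|$. All the claims below hold w.h.p.

*Step 1.* By Lemma 3.3(i), $w$ is a center of $T$. At least $\lambda$ members of each $S_j$ are sampled, so $e\le b+2d$. By (1), no $j$-condition with fewer than $2\beta n$ members in $T$ has $\lambda$ sampled members. Hence, for every $j$, at least $2\beta n$ members of $T$ have $|v_j(q)-w_j|\ge b_j$. For every $i$ with $L_i>0$, this gives $\sum_{q\in T}\delta_i(v(q),w)^u\ge2\beta n$. Let $y_i$ be the $\lceil\beta n\rceil$th largest value of $\delta_i(v(q),w)$ over $T$. Since $\delta_i\le1$, we get $y_i\ge\eta$.

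*Step 2.* Order $T$ by decreasing $\delta_i(v(q),w)$. The first $\lceil\beta n\rceil$ players include at least $\lambda$ auditors, so $\hat y_i\ge y_i/2$. In particular, the additive measurement error $\eta/1000$ is at most $\hat y_i/500$. The first $\lfloor\beta n/12\rfloor$ players include fewer than $\lambda$ auditors, so some later player has a result of at least $\hat y_i$. Hence at least $\beta n/12$ players have $\delta_i(v(q),w)\ge\hat y_i/2$.

*Step 3.* Let $i$ be the chosen category and $\Delta=\delta_i(w,v(r))$. We claim that at least $\beta n/12$ members of $T$ have $\delta_i(v(q),v(r))\ge\hat y_i/24$. If $\Delta\le\hat y_i/4$, this follows from the triangle inequality. Otherwise, let
$$\psi(q)=\big\|\min\big(b,\,|w-v(r)|,\,|v(q)-v(r)|\big)\big\|_{(i)}/L_i.$$
Then $\psi(q)\le\Delta$. By Lemma 3.3(ii) and convexity, the average of $\psi$ over $T$ is at least $\Delta/3$. So at least a sixth of $T$ have $\delta_i(v(q),v(r))\ge\psi(q)\ge\Delta/6$, which proves the claim. All these players have results of at least $\hat y_i(\frac1{32}-\frac1{500})>\hat y_i/40$, and are removed.

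It follows that some iteration starts with $S\subseteq T$ and either has $b=0$ or removes a member of $S$. In the first case $\|e\|\le2D$.

In the second case, the removed player $q\in S$ satisfies $\hat y_i/60\le\delta_i(v(q),v(r))\le2D/L_i$. By the choice of $i$, every category $k$ with $L_k>0$ then has $L_ky_k\le2L_k\hat y_k\le240D$. Since $|S|\ge\lceil\beta n\rceil$, some $q'\in S$ has $\delta_k(v(q'),w)\le y_k$. Thus
$$\|\min(b,e)\|_{(k)}=L_k\,\delta_k(v(p),w)\le241D.$$
The left side is 0 if $L_k=0$. As $e\le\min(b,e)+2d$, we conclude that $\|e\|\le243D$. Theorem 3.2 completes the proof. ▮

## 7 The lower bound

We hide one category in which a community likes everything. Elsewhere all grades are sparse random noise. Inside the category, the grades of the other players are arranged so that any $\ell$ probes by one player also look like noise.

Fix $\ell\ge1$ and an integer budget $\tau$. Let $K=\lambda\alpha^{-1/\ell}$, and assume
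$$\alpha n\ge40,\qquad m\ge2K^2,\qquad1\le\tau\le\frac m{60K\,n^{1/(\ell+1)}}. \tag{6}$$
We may also assume $(2\alpha)^{-1/\ell}\ge2$, since otherwise the bounds below follow from $\sigma\ge1$.

By Bertrand's postulate, choose a prime $s$ with $\frac12(2\alpha)^{-1/\ell}\le s\le(2\alpha)^{-1/\ell}$. Let $t=s\lambda$ if $\ell=1$, and $t=s$ otherwise, so that $t\le K$. Choose a prime $Q$ with $m/(2t)\le Q\le m/t$. By (6),
$$Q\ge t\qquad\text{and}\qquad(\tau/Q)^{\ell+1}\le1/(900n).$$

Arrange $tQ$ of the objects in a grid $\{1,\dots,t\}\times\mathbb F_Q$. The remaining objects always have grade 0. For a polynomial $f$ of degree at most $\ell$ over $\mathbb F_Q$, let $M_f=\{(i,f(i)):1\le i\le t\}$. A set of objects *hits* $f$ if it contains $\ell+1$ elements of $M_f$.

**Lemma 7.1** *There is a family $F$ of such polynomials, with $200n\le|F|\le200n\lambda\tau$, such that every set of at most $\tau$ objects hits at most $|F|/(80n)$ members of $F$.*

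**Proof:** By interpolation, a set of $\tau$ objects hits at most $\tau^{\ell+1}$ of the $Q^{\ell+1}$ polynomials. This is at most a $1/(900n)$ fraction of them, and $Q^{\ell+1}\ge900n$. So if $Q^{\ell+1}\le200n\lambda\tau$, we take all polynomials.

Otherwise, take a uniformly random family of size $200n\lambda\tau$. By (1), a fixed set of $\tau$ objects hits more than
$$\frac{6|F|}{900n}+\lambda\tau\le\frac{|F|}{80n}$$
of its members with probability at most $2^{-\lambda\tau}$. There are at most $m^\tau<2^{\lambda\tau}$ such sets, so some family works. ▮

The categories of our norm are the sets $M_f$ for $f\in F$, together with all singletons.

**Theorem 7.2** *Assume (6). Under the above norm, which has $m+O(n\tau\log(mn))$ categories, every algorithm that runs for $\tau$ rounds has stretch*
$$\Omega(1/\alpha)\ \text{ if }\ell=1,\qquad\Omega\Big(\frac{\alpha^{-1/\ell}}{\ell\log(mn)}\Big)\ \text{ if }\ell\ge2.$$
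*This holds even if the grades are binary and the algorithm need only succeed with probability $1/10$.*

**Proof:** Choose $f\in F$ uniformly. For each player $p$, independently choose a uniform polynomial $g_p$ of degree less than $\ell$ over $\mathbb F_s$. The grade of $p$ for $(i,f(i))$ is 1 if $g_p(i)=0$, and 0 otherwise. Every other grade in the grid is 1 independently with probability $1/s$.

Any $\ell$ or fewer grades of a player in $M_f$ are independent, and each is 1 with probability $1/s$. For $\ell=1$ this is clear. For $\ell\ge2$ it follows by interpolation, because $1,\dots,t$ are distinct modulo $s$.

*The community.* Let $P^*=\{p:g_p=0\}$. Its expected size is $ns^{-\ell}\ge2\alpha n\ge80$. By (2), $|P^*|\ge\alpha n$ with probability at least $0.99$.

Let $z(p)$ be $v(p)$ with the entries in $M_f$ set to 0, and let $H=6t/s+\ell\lambda$. By (1) and a union bound over the players and the at most $m^{\ell+1}$ polynomials, with probability at least $0.99$ all players have $\|z(p)\|\le H$. For $p\in P^*$ we have $v(p)=\mathbf 1_{M_f}+z(p)$. So in this event $P^*$ has diameter at most $2H$.

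*The category stays hidden.* Fix the coins of the algorithm. A transcript consists of the probes, their results and the outputs. Say that it *exposes* $f'\in F$ if the probes of some player hit $f'$, or if some output satisfies
$$\|w(p)-\mathbf 1_{M_{f'}}\|<(t-\ell)/2.$$
Distinct polynomials agree in at most $\ell$ points, so the vectors $\mathbf 1_{M_{f'}}$ are at distance at least $t-\ell$ from each other. Each output therefore exposes at most one polynomial. By Lemma 7.1, a transcript exposes at most $|F|/80+n\le0.02\,|F|$ polynomials.

Compare our input with a *null* input, in which all grades in the grid are 1 independently with probability $1/s$. Fix $f$. In a transcript that does not expose $f$, each player sees at most $\ell$ grades in $M_f$. Such a transcript has the same probability under both inputs. Hence the probability that $f$ is not exposed is also the same under both. The null input does not depend on $f$, so averaging over $f$ shows that $f$ is exposed with probability at most $0.02$.

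*Conclusion.* With probability at least $0.96$, the set $P^*$ has at least $\alpha n$ members and diameter at most $2H$, and every member satisfies
$$\|w(p)-v(p)\|\ge(t-\ell)/2-H\ge t/2-2H.$$
An algorithm that attains stretch $\sigma\ge1$ with probability $1/10$ on every input must therefore have $2H\sigma\ge t/2-2H$, and so $\sigma\ge t/(8H)$. For $\ell=1$ this is $s/56$. For $\ell\ge2$ it is at least $s/(16\ell\lambda)$. Since $s\ge\alpha^{-1/\ell}/4$, the theorem follows. ▮

**Proof of Theorem 1.1:** Part (a) is Theorems 4.3 and 5.4 with $m=n$. For part (b), note that $K=n^{o(1)}$. So for large $n$, condition (6) holds with some $\tau=n^{1-1/(\ell+1)-o(1)}$, and Theorem 7.2 applies. ▮

## References

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. *Theory of Computing Systems*, 45(2), 2009.

[2] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. In *Proc. 50th STOC*, 2018.

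[3] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. Tuttle. Collaborate with strangers to find own preferences. In *Proc. 17th SPAA*, 2005.

[4] Y. Azar, A. Nisgav, and B. Patt-Shamir. Recommender systems with non-binary grades. In *Proc. 23rd SPAA*, 2011.

[5] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *J. Computer and System Sciences*, 56(3), 1998.

[6] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *Proc. 49th STOC*, 2017.

[7] I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *Proc. 50th STOC*, 2018.

[8] P. Drineas, I. Kerenidis, and P. Raghavan. Competitive recommendation systems. In *Proc. 34th STOC*, 2002.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Proc. NIPS*, 2015.

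[10] S. Gilbert, R. Guerraoui, F. Malakouti Rad, and M. Zadimoghaddam. Collaborative scoring with dishonest participants. In *Proc. 22nd SPAA*, 2010.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58, 1963.

[12] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *J. Computer and System Sciences*, 63(4), 2001.

[13] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proc. 30th STOC*, 1998.

[14] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2(1), 1974.

[15] P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *Proc. 50th STOC*, 2018.

[16] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. In *Proc. 21st COLT*, 2008. arXiv:0712.2869.

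[17] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Computer and System Sciences*, 49(2), 1994.

[18] A. Nisgav and B. Patt-Shamir. Improved collaborative filtering. In *Proc. 22nd ISAAC*, 2011.
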